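# Efficient Cox model inference for relative hazard and pure risk when sampling follows the observed cases in small strata

Claude

*Autonomous unpublished manuscript*

Short title: Cox model inference from samples matched in small strata

**ABSTRACT**

Costly covariates are often measured on the cases in a cohort and on other members of their strata, in numbers that depend on how many cases occurred there. Strata without cases may then never be sampled. If strata are small, weighted estimates can be inconsistent, and the usual efficiency theory does not apply because it needs positive sampling probabilities. We study many independent, identically distributed strata of bounded size, under a Cox model with bounded covariates and a common baseline hazard. The designs include stratified case-cohort sampling with subcohort sizes that grow with the number of cases, and matched nested case-control sampling. Under rank conditions, we give explicit, asymptotically normal estimates of log relative hazards and pure risks, with consistent variance estimates, whether or not the imputation model they use is right. Our main result is that three elementary families of estimating equations generate all influence functions, and that calibration on them attains the semiparametric efficiency bound. This holds in the model with unrestricted covariate and censoring distributions, when the censoring intensity is bounded above and below and the phase-two covariates of a stratum have a joint density comparable to a product density. No smoothness is needed. When the whole risk set of a stratum is measured at its first case, and strata without cases are not sampled, the bound has a closed form.

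## 1. INTRODUCTION

The case-cohort design of Prentice[1] measures costly covariates on the cases and on a random subcohort. Stratified sampling[2] and weight calibration[3] make it more efficient, and Etievant and Gail[4] combined these options in one analysis of relative hazard and pure risk. They stressed that calibration stays valid when the imputation model is wrong. They also considered choosing the subcohort size in each stratum from the number of cases observed there. Weighting still worked in their simulations, except when strata held few cases, say fewer than ten.

That exception is common in matched studies, where controls share the center, birth year and date of blood draw of a case. Støer and Samuelsen[5] found that weighting can break down under close matching, and inclusion probabilities for nested case-control studies remain under study[6]. A basic obstacle is that a stratum without cases has probability zero of being sampled. Conditional analyses[7] avoid this obstacle and yield pure risks[8], and Goldstein and Zhang[9] showed that they are efficient in a highly stratified limit without censoring. However, they use only contrasts within strata and cannot estimate the effect of a covariate that is constant within them.

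The efficiency theory of Robins et al.[10] and the Cox model bounds of Nan et al.[11] assume that every unit is completely observed with probability bounded away from zero. The recent theory of Berrett[12] for general missing data patterns also needs a complete sample. Here the independent unit is the stratum, which may never be completely observed, even in an ordinary stratified case-cohort study. Chatterjee et al.[13] allowed zero sampling probabilities, but with a fixed number of large strata.

We develop an efficiency theory that needs no positive probabilities. In their place we track, over time, which covariates would have a chance of being measured if no further case occurred. This identifies all influence functions and leads to an efficient estimator. Several ingredients are borrowed. Setting aside the case through which a group was found goes back to Weinberg's proband method[14]. Weighting cases by their inverse relative risk is due to Bruzzi et al.[15], our matched-set weights are those of Langholz and Borgan[8], and reaching a bound with a growing list of moment conditions follows Chamberlain[16].

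Section 2 gives the model and designs. Section 3 gives explicit estimates and their variances. Section 4 contains the main results, and Section 5 gives the exact cost of not sampling strata without cases. Limitations are discussed in Section 6. Proofs are in the Appendices.

## 2. NOTATION

### 2.1. Cohort and model

The cohort consists of $J$ independent, identically distributed strata, and $J\to\infty$. We drop the stratum index $j$ where possible. A stratum has $n$ members, with $2\le n\le n_{\max}$. The vector $Z$ holds its phase-one baseline data: $n$, the matching variables, other covariates and any proxies. Member $i$ has phase-two measurements $V_i$, with entries in $[-1,1]$. We write $V=(V_1,\dots,V_n)$, and $V_u=(V_i)_{i\in u}$ for a set $u$ of members.

The covariate vector $X_i$ is a known bounded function of $(Z,i,V_i)$. We assume that no nonzero linear combination of its entries is almost surely equal to one constant for all members. Let $r_i(\beta)=\exp(\beta'X_i)$. An omitted $\beta$ means the true value $\beta_0$.

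Follow-up starts at time 0 and ends at $\tilde T_i\le\tau$. Let $Y_i(t)=I(\tilde T_i\ge t)$, let $N_i(t)$ count the observed event, and let $\mathcal R(t)$ be the risk set of the stratum. We write $H$ for all phase-one data of the stratum, and $H_t=\{Z,\min(\tilde T_i,t),N_i(t-);\,i\le n\}$ for their past.

Relative to the filtration $\mathcal F_t$ generated by $Z$, $V$ and the follow-up of the stratum, we assume that

$$dM_i(t)=dN_i(t)-Y_i(t)\,r_i\,d\Lambda_0(t) \tag{1}$$

are martingale increments. Here $\Lambda_0$ is continuous, $0<\Lambda_0(\tau)<\infty$, and there are no tied events. Thus $Z$ and the other members affect a hazard only through $X_i$. The law of $(Z,V)$ is unrestricted, and censoring may depend on $Z$, $V$ and the past of the stratum. We assume that, with positive probability, a stratum has no case and has a member at risk at $\tau$.

The pure risk in $(\tau_1,\tau_2]$ for profile $x$ is

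$$\pi=1-\exp[-\exp(\beta_0'x)\{\Lambda_0(\tau_2)-\Lambda_0(\tau_1)\}].$$

Let $d$ be the number of cases in the stratum and $\delta=I(d\ge1)$. The first case is member $\iota$ and occurs at time $\sigma$, with $\sigma=\infty$ if $d=0$. Integrals are over $(0,\tau]$ unless limits are shown.

### 2.2. Sampling designs

Strata are sampled independently. The sample $S$ in a stratum determines whose $V_i$ is measured. We call a set $u$ *covered* if, given $H$, it has positive probability of being entirely measured.

- **(D1)** Every case is measured. The sample takes values $s$ in a finite set. Given $(H,V)$, their probabilities $p(s\mid H)$ are known, and the nonzero ones are bounded away from zero.
- **(D2)** The family of covered sets depends only on $Z$ and the history up to the last case. It does not shrink when a later case is added.
- **(D3)** If $\delta=1$, the sample designates a *matched set* $\mathcal M\subset\mathcal R(\sigma)$ of measured members. Given $(H,V)$, $\mathcal M=M$ with probability $q(M)I(\iota\in M)$, where $q$ depends only on $Z$ and $\mathcal R(\sigma)$. Any two members of $\mathcal R(\sigma)$ lie in some $M$ with $q(M)>0$.

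Two standard designs satisfy these conditions.

*Stratified case-cohort sampling.* Draw $m(d)$ members in order, without replacement and regardless of case status, and add the cases. The rule $m$ may depend on $Z$, is nondecreasing in $d$, and has $m(1)\ge1$. Examples are a constant and $m(d)=\min(Kd,n)$. A set is covered if it holds at most $m(d)$ non-cases. The matched set consists of $\iota$ and those of the first $m(1)$ members drawn who are at risk at $\sigma$.

*Matched nested case-control sampling.* For each case, draw $K\ge1$ controls from the risk set of its stratum, or take all if there are fewer. The matched set is that of the first case.

For a covered set $u$, let $W_u$ be the indicator that $u$ is entirely measured, divided by its probability given $H$. Otherwise let $W_u=0$. Then $w_i=W_{\{i\}}$ is the usual design weight in the first design and the weight of Samuelsen[17] in the second.

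## 3. EXPLICIT ESTIMATES

### 3.1. Bias of the weighted analysis

Suppose that $n$ is fixed, $X\in\{0,1\}$ is common to the members of a stratum, nobody is censored before $\tau$, and $m(0)=0$. Given $X=x$, the expected weighted number at risk at time $t$ is the true expected number multiplied by

$$1-\exp[-\exp(\beta_0x)\{n\Lambda_0(\tau)-\Lambda_0(t)\}].$$

If $\beta_0>0$, this factor is larger for $x=1$. The average weighted Cox score at $\beta_0$ then has a negative limit, so its root is inconsistent. When $n$ is large and $\mu=n\Lambda_0(\tau)$, a true relative hazard of 2 is estimated as about $2/\{1+\exp(-\mu)\}$ (Table 1).

Changing $V$ in strata without cases changes the full-cohort fit but not the observed data. A correction must therefore use the model.

### 3.2. Estimation of relative hazard, cumulative baseline hazard and pure risk

We split the follow-up of each stratum at $\sigma$. After $\sigma$, every member at risk is covered whatever happens later, so weighting is valid.

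Up to $\sigma$, we replace the stratum by one imputed subject with relative hazard $\omega(t)$ and covariates $\hat x(t)$. These *working functions* are any fixed bounded functions of $(t,H_t)$, with $\omega=0$ if $\mathcal R(t)$ is empty and $\omega$ bounded away from zero otherwise. The first case is then weighted by the ratio of the imputed hazard to the measured hazard. This weight removes the bias from a wrong imputation.

Let $\bar X_{\mathcal M}(\beta)$ and $\Gamma_{\mathcal M}(\beta)$ be the mean and covariance of the $X_i$ in $\mathcal M$, with weights $r_i(\beta)$. For $k=0,1,2$, define

$$\begin{aligned}
\rho(\beta)&=|\mathcal M|\Big/\Big\{|\mathcal R(\sigma)|\sum\nolimits_{i\in\mathcal M}r_i(\beta)\Big\},\\
S_k(t;\beta)&=I(t\le\sigma)\,\omega(t)\hat x(t)^{\otimes k}+I(t>\sigma)\sum\nolimits_i w_iY_i(t)r_i(\beta)X_i^{\otimes k},\\
dN^*(t;\beta)&=\{I(t=\sigma)\,\omega(\sigma)\rho(\beta)+I(t>\sigma)\}\sum\nolimits_i dN_i(t),\\
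X^*(\beta)&=\delta\{X_\iota-\bar X_{\mathcal M}(\beta)+\omega(\sigma)\rho(\beta)\hat x(\sigma)\}+\sum\nolimits_i\int I(t>\sigma)X_i\,dN_i(t).
\end{aligned} \tag{2}$$

The analogues of the Breslow estimate and the Cox score are

$$d\hat\Lambda_0(t;\beta)=\frac{\sum_j dN_j^*(t;\beta)}{\sum_jS_{0j}(t;\beta)},\qquad U(\beta)=\sum_j\Big\{X_j^*(\beta)-\int S_{1j}(t;\beta)\,d\hat\Lambda_0(t;\beta)\Big\}. \tag{3}$$

If we set $\omega=0$, then $U$ is the gradient of a concave function. That function is the conditional logistic log likelihood for the first cases, plus the weighted log partial likelihood with entry delayed to $\sigma$. Let $\tilde\beta$ maximize it.

With the chosen working functions, let $\hat\beta$ be the result of one Newton step for $U$ from $\tilde\beta$. Put $\hat\Lambda_0=\hat\Lambda_0(\cdot;\hat\beta)$, and obtain $\hat\pi$ by substitution.

### 3.3. Influence functions and variance estimation

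Let $s_k=E(S_k)$ and $\bar x=s_1/s_0$, and define

$$d\nu=dN^*-S_0\,d\Lambda_0,\qquad \Psi=X^*-\int S_1\,d\Lambda_0-\int\bar x\,d\nu.$$

Let $A=-\partial E(\Psi)/\partial\beta'$, and define the bounded function $\bar x^\dagger$ by $s_0\bar x^\dagger d\Lambda_0=-\partial E(d\nu)/\partial\beta$. These derivatives are at $\beta_0$, with $\Lambda_0$, $\bar x$ and the law held fixed.

For a vector $c$ and a bounded function $a$, the influence of a stratum on $c'\hat\beta+\int a\,d\hat\Lambda_0$ is

$$\Delta[c,a]=\int\frac a{s_0}\,d\nu+\Big(c-\int a\,\bar x^\dagger d\Lambda_0\Big)'A^{-1}\Psi. \tag{4}$$

For the pure risk, take $a(t)=(1-\pi)\exp(\beta_0'x)I(\tau_1<t\le\tau_2)$ and $c=x\int a\,d\Lambda_0$.

The estimate $\hat\Delta$ replaces parameters by their estimates and $s_k$ by the average of the $S_{kj}$. It also replaces $A$ by $-J^{-1}\partial U/\partial\beta'$, and $\bar x^\dagger d\Lambda_0$ by $-\partial\,d\hat\Lambda_0/\partial\beta$. Finally, let

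$$\mathcal I(\omega,\hat x)=E(\delta\,\Gamma_{\mathcal M})+\int(s_2-s_1s_1'/s_0)\,d\Lambda_0, \tag{5}$$

and let $\mathcal I_0$ be its value when $\omega=0$, with $0/0=0$.

**Theorem 1.** *Assume (D1)–(D3), and that $\mathcal I_0$ and $A$ are nonsingular. Let $\theta$ be a linear combination of the entries of $\beta_0$, a value of $\Lambda_0$, or a pure risk, and let $\Delta$ be the corresponding influence (4). Then $E(\Delta)=0$,*

$$\hat\theta-\theta=J^{-1}\sum_j\Delta_j+O_p(J^{-1}),$$

*and $J^{-1}\sum_j\hat\Delta_j^2$ is consistent for the asymptotic variance $E(\Delta^2)$.*

*The matrix $\mathcal I_0$ is nonsingular whenever censoring before $\tau$ has bounded intensity. If $\mathcal I_0$ is nonsingular, then so is $A$ once $\omega$ is multiplied by a small enough positive constant.*

The theorem covers the coefficients of the matching variables. It also covers phase-two covariates that are constant within strata and have no proxy.

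## 4. EFFICIENT ESTIMATION BY CALIBRATION

### 4.1. Auxiliary statistics

Calibration uses statistics whose mean is known to be zero. We call

$$\varphi(\beta,\Lambda)=F(\beta)-\int G(t;\beta)\,d\Lambda(t)$$

a *zero-mean statistic* if two conditions hold. First, $F$ and $G$ are functions of the observed data of a stratum, bounded together with their first two derivatives for $\beta$ in compact sets. Second, $E\varphi(\beta,\Lambda)=0$ under every law in the model with parameters $(\beta,\Lambda)$. Its *sensitivity* is the pair $c_\varphi=-\partial E(\varphi)/\partial\beta$, $a_\varphi(t)=E\,G(t)$, at the true parameters.

Let $\mathcal C_t$ be the family of sets that are covered if no case occurs at or after $t$. Let $\mathcal C_t^i$ be the family that is covered if member $i$ fails at $t$ and no case follows. By (D2), both are functions of $(t,H_t)$, and $\mathcal C_t\subset\mathcal C_t^i$.

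Let $f$ be a monomial in the entries of $V_u$, possibly constant. Let $g$ be the indicator of a box with rational corners. The *elementary statistics* are

$$W_u\,f(V_u)\int g(t,H_t)\,I(u\in\mathcal C_t)\Big\{\frac{dN_i(t)}{r_i(\beta)}-Y_i(t)\,d\Lambda(t)\Big\}, \tag{6}$$

$$W_u\,f(V_u)\int g(t,H_t)\,Y_i(t)Y_l(t)\,I(u\in\mathcal C_t^i\cap\mathcal C_t^l)\Big\{\frac{dN_i(t)}{r_i(\beta)}-\frac{dN_l(t)}{r_l(\beta)}\Big\}, \tag{7}$$

$$g(H)\,f(V_u)\Big\{\frac{I(S=s)}{p(s\mid H)}-\frac{I(S=s')}{p(s'\mid H)}\Big\}. \tag{8}$$

Statistic (8) is set to zero unless both samples have positive probability and both measure $u$. A statistic that refers to a member beyond $n$ is zero.

Statistic (6) compares events with person-time, using covariates that are already covered. Statistic (7) compares two members, using covariates that the failure of either would cover. Statistic (8) compares two possible samples. With $u$ empty, it generates the statistics used in ordinary weight calibration.

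All three can be computed, because $r_i$ is needed only when $i$ is a case. All are zero-mean statistics. For (8) this is immediate. If the integral in (6) or (7) is nonzero, then $u$ is covered at the end of follow-up, so $E(W_u\mid H,V)=1$. What remains is a martingale integral by (1).

### 4.2. These statistics generate all influence functions

We use two conditions on the true law.

- **(C1)** Before $\tau$, each member at risk is censored with an $\mathcal F_t$-intensity between two positive constants, and no two members leave follow-up at the same time.
- **(C2)** For some distribution $Q$, the law of $V$ given $Z$ has a density relative to $Q^n$ that lies between two positive constants.

The distribution $Q$ is unknown and may be discrete or continuous. By *nuisance scores* we mean the observed-data scores for the law of $(Z,V)$ and for the censoring intensities. They are defined in Appendix B.1.

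**Theorem 2.** *Assume (D1), (D2), (C1) and (C2). A square-integrable, mean-zero function of the observed data is orthogonal to all nuisance scores if and only if it lies in the closed linear span of (6)–(8), evaluated at $(\beta_0,\Lambda_0)$. In particular, this span contains the influence function of every regular, asymptotically linear estimator of a log relative hazard or a pure risk.*

If all sets are always covered, then (7) is redundant, and (6) and (8) give the augmented inverse probability weighted class of Robins et al.[10] Theorem 2 identifies what replaces that class when some probabilities are zero.

### 4.3. The calibrated estimate

List the countably many elementary statistics in any fixed order. Let $\varphi$ be the vector of the first $L=\lceil\log J\rceil$. For each entry, put

$$\varphi^\circ=\varphi-\Delta[c_\varphi,a_\varphi].$$

Estimate it by $\hat\varphi^\circ$ as in Section 3.3, using sample averages for the sensitivity. The calibrated estimate is

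$$\hat\theta^*=\hat\theta-\hat\gamma'\frac1J\sum_j\varphi_j(\hat\beta,\hat\Lambda_0),\qquad
\hat\gamma=\arg\min_\gamma\Big\{\frac1J\sum_j(\hat\Delta_j-\gamma'\hat\varphi_j^\circ)^2+\frac{|\gamma|^2}L\Big\}. \tag{9}$$

**Theorem 3.** *Under the assumptions of Theorem 1, $J^{1/2}(\hat\theta^*-\theta)$ is asymptotically normal with mean zero and variance at most $E(\Delta^2)$. The mean square of the residuals $\hat\Delta_j-\hat\gamma'\hat\varphi_j^\circ$ estimates this variance consistently.*

*If (C1) and (C2) also hold, then $\hat\theta^*$ is regular and attains the semiparametric efficiency bound for the design, in the model of Section 2.1.*

Efficiency does not depend on the working functions. No model or smoothness assumption for the covariates or the censoring is used.

## 5. THE COST OF NOT SAMPLING STRATA WITHOUT CASES

### 5.1. Choice of the working functions

When the risk set is not empty, let $R(t)=\sum_iY_i(t)r_i$ and $\bar X(t)=\sum_iY_i(t)r_iX_i/R(t)$. Define

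$$\omega^*(t)=1/E\{1/R(t)\mid H_t\},\qquad x^*(t)=E\{\bar X(t)\mid H_t\}. \tag{10}$$

When $\mathcal M=\mathcal R(\sigma)$, these functions can be learned from the first cases by cross-fitting.

1. Split the strata into two halves.
2. In one half, group the points $(\sigma,H_\sigma)$ into cubes whose volume $v_J$ satisfies $v_J\to0$ and $Jv_J\to\infty$.
3. In each cube, set $\omega=\sum\rho/\sum\rho^2$ and $\hat x=\sum\rho\bar X_{\mathcal M}/\sum\rho$, using the $\tilde\beta$ of that half. In empty cubes, set $\omega=1$ and $\hat x=0$.
4. Use these functions to analyze the other half. Then exchange the halves and average the two estimates.

### 5.2. A closed form for the bound

Let $\mathcal I^*=\mathcal I(\omega^*,x^*)$, with $\mathcal M=\mathcal R(\sigma)$ and $w_i=1$. In the next theorem, $s_0$ and $\bar x$ refer to the same choices.

**Theorem 4.** *Assume (C1).*

*(a) Consider any design that satisfies (D1) and measures nobody in strata without cases. A regular estimator of $\beta_0$ has asymptotic variance at least $\mathcal I^{*-1}$. A regular estimator of $\pi$ has asymptotic variance at least*

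$$\{(1-\pi)\exp(\beta_0'x)\}^2\Big\{\int_{\tau_1}^{\tau_2}\frac{d\Lambda_0}{s_0}+z'\mathcal I^{*-1}z\Big\},\qquad z=\int_{\tau_1}^{\tau_2}(x-\bar x)\,d\Lambda_0. \tag{11}$$

*(b) Suppose that (D1)–(D3) hold with $\mathcal M=\mathcal R(\sigma)$. The estimates of Section 3.2 with the working functions (10) attain these variances. So do their cross-fitted versions.*

*(c) If $\beta_0=0$, the full-cohort information exceeds $\mathcal I^*$ by exactly $E[\delta\{\bar X(\sigma)-x^*(\sigma)\}^{\otimes2}]$.*

Part (b) applies to pairs, and to nested case-control sampling with $K\ge n-1$. Part (c) has a simple reading. The only information lost is the between-stratum variation that phase-one data cannot predict, and it is lost for only one case in each stratum that has a case.

### 5.3. Illustration

Suppose that $\beta_0=0$, $X$ is constant within strata and independent of $Z$, and censoring does not depend on $V$. A conditional analysis then has no information. By Theorem 4, the attainable efficiency relative to the full cohort is $1-P(d\ge1)/E(d)$.

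| Expected cases in a stratum with $X=0$, $\mu$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Limit of the weighted estimate of a relative hazard of 2 | 1.24 | 1.46 | 1.76 | 1.99 | 2.00 |
| Attainable efficiency at $\beta_0=0$ | 0.21 | 0.37 | 0.57 | 0.80 | 0.90 |

Table 1- Values of the formulas in Sections 3.1 and 5.3, with a Poisson approximation for the number of cases. These are calculations, not simulations.

## 6. DISCUSSION

Sampling that follows the observed cases can invalidate weighting in small strata, but relative hazards and pure risks remain estimable at the usual rate. Under the conditions of Theorem 2, the three comparisons (6)–(8) contain all the information. The resulting estimates keep the protection against a wrong imputation model that Etievant and Gail[4] valued in calibration.

Unlike design-based estimates, ours rely on model (1). A shared frailty or a direct effect of a proxy would in general bias them, so matching variables that affect risk should be included in $X$. We have treated baseline covariates, the time-on-study scale and strata of bounded size.

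The efficiency claims refer to the model in which censoring may depend on the covariates and past of the whole stratum. Their proofs use the possibility that everyone still at risk is censored shortly after any given time. This is a rare event in larger strata. If censoring occurs only at $\tau$, or follows a restricted model, smaller variances may be possible. Our estimates remain valid there, but we do not claim that they are efficient.

All results are asymptotic, and we have not studied finite-sample performance. The estimate (9) may approach its bound slowly. The explicit estimates of Section 3 are the natural starting point in applications.

## APPENDIX A   PROOF OF THEOREM 1

Throughout, $C$ is a constant that may change between lines. A bar over $S_k$, $G$ or $\xi$ denotes an average over strata.

### A.1. Zero means

For each $i$ in a risk set $\mathcal R$, (D3) gives $\sum_{M\ni i}q(M)=1$. Hence $\sum_Mq(M)|M|=|\mathcal R|$. Write $\rho_M$ for $\rho$ when $\mathcal M=M$. Exchanging the order of summation gives

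$$\sum_{i\in\mathcal R}r_i\sum_{M\ni i}q(M)\rho_M=1,\qquad \sum_{i\in\mathcal R}r_i\sum_{M\ni i}q(M)(X_i-\bar X_M)=0.$$

The indicator $I(t\le\sigma)$ is predictable. Also $E(w_i\mid H,V)=1$ for every member at risk after $\sigma$, by (D3). It follows from (1) that $X^*-\int S_1d\Lambda$ and $\int\alpha\,(dN^*-S_0d\Lambda)$ are zero-mean statistics, for any bounded function $\alpha(t)$.

So is $\Delta[c,a]$, with its coefficients held fixed. By the definitions of $A$ and $\bar x^\dagger$, its sensitivity is $(c,a)$.

### A.2. A remainder bound

**Lemma 1.** *Let stratum $j$ determine a bounded vector function $\xi_j(t)$ and a signed measure $\mu_j$ of bounded total variation. Let $\Phi$ be Lipschitz and put $h=\Phi(\bar\xi)-\Phi(E\xi)$. Then*

*(a) $E\int|h|\,d|\mu_1|\le CJ^{-1/2}$;*

*(b) if $E\mu_1=0$, then $E|\sum_j\int h\,d\mu_j|\le C$.*

*Proof.* Let $h^{(j)}$ and $h^{(jl)}$ omit the indicated strata from the sum in $\bar\xi$. Each omission changes $h$ by at most $C/J$. Moreover, $h^{(j)}$ is independent of $\mu_j$, and $E\{h^{(j)}(t)^2\}\le C/J$ for every $t$. This proves (a).

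It also shows that $B_j=\int h^{(j)}d\mu_j$ satisfies $E(B_j^2)\le C/J$. If $E\mu_1=0$ and $j\ne l$, then

$$E(B_jB_l)=E\Big[\int\{h^{(j)}-h^{(jl)}\}d\mu_j\int\{h^{(l)}-h^{(jl)}\}d\mu_l\Big],$$

because each added product has mean zero on integrating out one stratum. The right side is $O(J^{-2})$. Thus $E(\sum_jB_j)^2\le C$, and (b) follows. ∎

### A.3. The starting value

Set $\omega=0$. The ratios $\bar S_k/\bar S_0$ are bounded, so for $k=1,2$,

$$s_0\,|\bar S_k/\bar S_0-s_k/s_0|\le C(|\bar S_k-s_k|+|\bar S_0-s_0|).$$

Omitting one stratum changes the right side by at most $C/J$, and the result has mean at most $CJ^{-1/2}$. Cases after $\sigma$ occur at the expected rate $s_0\,d\Lambda_0$. Hence the sum of $|\bar S_k/\bar S_0-s_k/s_0|$ over all such cases has mean $O(J^{1/2})$.

With A.1, this gives $U(\beta_0)=O_p(J^{1/2})$ and $-J^{-1}\partial U/\partial\beta'\to\mathcal I_0$ in probability. The second derivatives of $U/J$ are bounded. Concavity therefore gives $\tilde\beta-\beta_0=O_p(J^{-1/2})$.

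### A.4. Expansions

Now use the chosen $\omega$. A stratum with no case and a member at risk at $\tau$ has $S_0(t;\beta)$ bounded away from zero for all $t$ and $\beta$. Hence $s_0$ is bounded away from zero, and so is $\bar S_0$ with probability tending to one. We work on that event. There, truncating the denominators changes nothing and makes the ratios below Lipschitz.

Let $\varphi=F-\int G\,d\Lambda$ satisfy the bounds of Section 4.1, without necessarily having mean zero. Put $T(\beta)=J^{-1}\sum_j\varphi_j\{\beta,\hat\Lambda_0(\cdot;\beta)\}$. From (3),

$$d\hat\Lambda_0(t;\beta_0)-d\Lambda_0(t)=J^{-1}\sum_jd\nu_j(t)/\bar S_0(t). \tag{A1}$$

Lemma 1(b) then gives

$$T(\beta_0)=\frac1J\sum_j\Big(\varphi_j-\int\frac{\bar G}{\bar S_0}d\nu_j\Big)=\frac1J\sum_j\Big(\varphi_j-\int\frac{a_\varphi}{s_0}d\nu_j\Big)+O_p(J^{-1}).$$

Lemma 1(a) and Chebyshev's inequality give

$$\partial T(\beta_0)/\partial\beta=-c_\varphi+\int a_\varphi\bar x^\dagger d\Lambda_0+O_p(J^{-1/2}).$$

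The second derivatives of $T$ are bounded near $\beta_0$.

For $\varphi=X^*-\int S_1d\Lambda$, we have $T=U/J$. The Newton step thus gives $\hat\beta-\beta_0=J^{-1}\sum_jA^{-1}\Psi_j+O_p(J^{-1})$. For general $\varphi$, Taylor's formula gives

$$J^{-1}\sum_j\varphi_j(\hat\beta,\hat\Lambda_0)=J^{-1}\sum_j(\varphi_j-\Delta_j[c_\varphi,a_\varphi])+O_p(J^{-1}). \tag{A2}$$

Taking $\varphi=\Lambda(t)$ gives the expansion of $\hat\Lambda_0(t)$. The delta method gives that of $\hat\pi$.

### A.5. Estimated influences

We show that

$$J^{-1}\sum_j(|\hat\Delta_j-\Delta_j|+|\hat\varphi^\circ_j-\varphi^\circ_j|)=O_p(J^{-1/2}). \tag{A3}$$

Replacing $\hat\beta$ and the estimated vector and matrix coefficients by their limits costs $O_p(J^{-1/2})$, uniformly in $j$. Replacing the time-dependent averages by their means costs the same on average over $j$, by Lemma 1(a).

What remains is a term $\int g_j\,d\{\hat\Lambda_0(\cdot;\beta_0)-\Lambda_0\}$, where $g_j$ is bounded and determined by stratum $j$. Apply (A1), and replace $\bar S_0$ by $s_0$ using Lemma 1(a). Given stratum $j$, the terms from the other strata are bounded, independent and of mean zero. This proves (A3). The influences are bounded, so the variance estimate is consistent.

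The constants in the moment bounds of A.4 and A.5 depend on $\varphi$ and the working functions only through their bounds and $\|A^{-1}\|$.

### A.6. Rank conditions

Suppose that censoring has bounded intensity and $b'\mathcal I_0b=0$. Given $(Z,V)$, any two members lie in $\mathcal M$ together with positive probability. The first term of (5) then makes $b'X_i$ constant within almost every stratum.

The second term shows that, for some $t$ with $\Lambda_0(t)>0$, $b'X_i$ equals a single constant among members at risk at $t$ in strata with $\sigma<t$. Given $(Z,V)$, such a member exists with positive probability. Thus $b'X_i$ is constant, and $b=0$.

Finally, differentiation gives

$$A=E(\delta\Gamma_{\mathcal M})+E\int I(t>\sigma)\sum_iY_ir_i(X_i-\bar x)X_i'\,d\Lambda_0+E[\delta\,\omega(\sigma)\rho\{\hat x(\sigma)-\bar x(\sigma)\}\bar X_{\mathcal M}'].$$

Replace $\omega$ by $\epsilon\omega$. The function $\bar x$ stays bounded, so dominated convergence gives $A\to\mathcal I_0$ as $\epsilon\to0$. ∎

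## APPENDIX B   PROOF OF THEOREM 2

### B.1. Scores

Under (C1), failures and censorings form a multivariate counting process with continuous compensators. Let $M_i^c$ be the censoring martingales. We use two results of Jacod[18].

- Multiplying the intensities by bounded positive predictable factors $g$ gives a new law. Its likelihood ratio is the product of the factors at the observed jumps, times the exponential of minus the integrals of $g-1$ against the compensators.
- Every square-integrable function of $(H,V)$ is an orthogonal sum of its mean given $(Z,V)$ and of predictable integrals against the $M_i$ and $M_i^c$.

Multiply the density of $(Z,V)$ by $1+\epsilon g_0$, the censoring intensities by $1+\epsilon g_i$, and $d\Lambda_0$ by $1+\epsilon\alpha$. Replace $\beta_0$ by $\beta_0+\epsilon b$. Here $g_0$ has mean zero, the $g_i$ are predictable, $\alpha$ depends only on $t$, and all are bounded. The likelihood ratios are smooth in $\epsilon$ with bounded derivatives. The submodel is therefore differentiable in quadratic mean, with score

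$$g_0+\sum_i\int g_i\,dM_i^c+\mathrm{Sc}(b,\alpha),\qquad \mathrm{Sc}(b,\alpha)=\sum_i\int(b'X_i+\alpha)\,dM_i.$$

The observed-data score is its conditional mean given the observed data[19, Lemma 25.34]. Let $\mathcal T$ be the closure of the linear space of these scores. The nuisance scores are those with $b=0$ and $\alpha=0$.

For a zero-mean statistic $\varphi$, differentiating $E_\epsilon\varphi(\beta_\epsilon,\Lambda_\epsilon)=0$ gives

$$E(\varphi\cdot\text{score})=c_\varphi'b+\int a_\varphi\alpha\,d\Lambda_0. \tag{B1}$$

This proves the "if" part of Theorem 2.

### B.2. What a design can support at each time

For a family $\mathcal C$ of sets, let $\mathcal V(\mathcal C)$ be the closed span of the square-integrable functions of $V_u$, $u\in\mathcal C$, under the law of $V$ given $Z$.

**Lemma 2.** *Assume (D1), (D2) and (C1). Let $\chi$ be a square-integrable, mean-zero function of the observed data that is orthogonal to all nuisance scores. Then*

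$$E(\chi\mid H,V)=\sum_i\int\kappa_i\,dM_i/r_i$$

*for predictable, square-integrable $\kappa_i$ that vanish when $Y_i=0$. As functions of $V$, for almost every $(t,H_t)$,*

$$\kappa_i\in\mathcal V(\mathcal C_t^i),\qquad \sum_i\kappa_i\in\mathcal V(\mathcal C_t). \tag{B2}$$

*Proof.* Orthogonality to the nuisance scores removes the $(Z,V)$ term and the censoring terms from the martingale representation. This gives the first formula. Let $\chi(t)$ be the same integral taken over $(0,t]$.

Let $P^\circ$ keep the law of $(Z,V)$ and use failure intensities $Y_i\,d\Lambda_0$ and censoring intensities $Y_i\,dt$. By (C1), $dP/dP^\circ$ is bounded above and below. Under $P^\circ$, the follow-up is independent of $V$ given $Z$. We may therefore fix $Z$ and a follow-up history, and regard $\chi(t)$ as a square-integrable function of $V$.

Fix the first $\ell$ exits from follow-up, the last at time $t_\ell$, with $t_0=0$. For $t_\ell\le t\le\tau$, let $\chi_\ell(t)$ be the value of $\chi(t)$ if no further exit occurs by $t$. Predictability makes this well defined. By Fubini's theorem, for almost every choice of the exits, $\chi_\ell$ is continuous in $L^2$ and

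$$d\chi_\ell=-\sum_i\kappa_i\,d\Lambda_0. \tag{B3}$$

Let $\mathcal V_\ell$ be $\mathcal V$ of the family that is covered if no further case occurs. We claim that $\chi_\ell(t)\in\mathcal V_\ell$ for all $t\ge t_\ell$, for almost every choice of the exits. We use backward induction on $\ell$.

If $\ell=n$, nobody remains at risk. Then $\chi_n(t)=E(\chi\mid H,V)$ is an average over the possible samples. Each term depends on $V$ only through a covered set, so the claim holds.

If $\ell<n$, the next exit can be a censoring at any $t\in(t_\ell,\tau)$, with positive density. A censoring causes no jump in $\chi(t)$, and by (D2) it does not change the covered family. The induction hypothesis gives $\chi_\ell(t)=\chi_{\ell+1}(t)\in\mathcal V_\ell$ for Lebesgue-almost every $t$. Continuity extends this to every $t$, which proves the claim.

Projecting (B3) on the orthogonal complement of $\mathcal V_\ell$ now gives the second part of (B2).

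If instead member $i$ fails at $t$, then $\chi(t)$ jumps by $\kappa_i/r_i$. Its values before and after the jump both lie in $\mathcal V(\mathcal C_t^i)$, by the claim and (D2). Every case is measured, so $u\in\mathcal C_t^i$ implies $u\cup\{i\}\in\mathcal C_t^i$. Multiplication by $r_i$ therefore preserves this space. This gives the first part of (B2). ∎

### B.3. Reduction to elementary statistics

Let $\chi$ be as in Lemma 2, and treat each $n$ separately. By (C2), we may further modify $P^\circ$ so that $V$ has law $Q^n$ and is independent of $H$. Its norms remain equivalent to those of $P$.

Choose an orthonormal polynomial basis of $L^2(Q)$ that contains 1. Let $e$ range over the products of these polynomials, with one factor per member. Let $u(e)$ be the set of members whose factor is not 1. Subsets of covered sets are covered, so $\mathcal V(\mathcal C)$ is the closed span of the $e$ with $u(e)\in\mathcal C$.

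Expand $\kappa_i=\sum_eg_{ie}(t,H_t)\,e(V)$. Then (B2) says that

$$g_{ie}=0\ \text{ unless }u(e)\in\mathcal C_t^i,\qquad \sum_ig_{ie}=0\ \text{ unless }u(e)\in\mathcal C_t. \tag{B4}$$

Define

$$\varphi_e=W_{u(e)}\,e(V)\sum_i\int g_{ie}\,(dN_i/r_i-Y_i\,d\Lambda_0).$$

At times when $u(e)\in\mathcal C_t$, each term has the form (6). At other times, (B4) cancels the $d\Lambda_0$ terms. Let $l$ be the first member at risk with $u(e)\in\mathcal C_t^l$; if there is none, every $g_{ie}$ is zero. The integrand then equals $\sum_ig_{ie}(dN_i/r_i-dN_l/r_l)$, whose terms have the form (7). Linear combinations of box indicators are dense in $L^2$ of any finite Borel measure. Hence $\varphi_e$ lies in the closed span of (6) and (7).

There are finitely many sets $u$, and each $W_u$ is bounded. Group the terms by $u(e)$. The martingale isometry and Parseval's identity show that $\chi_1=\sum_e\varphi_e$ converges in $L^2$. By (B4), the sum of integrals in $\varphi_e$ vanishes unless $u(e)$ is covered at the end of follow-up. Therefore $E(\chi_1\mid H,V)=E(\chi\mid H,V)$.

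It remains to treat $\chi_2=\chi-\chi_1$. On $\{S=s\}$, expand it as $\sum_eg_{se}(H)\,e(V)$. Here $g_{se}=0$ unless $s$ measures $u(e)$. Since $E(\chi_2\mid H,V)=0$, we have $\sum_sp(s\mid H)g_{se}=0$ for every $e$.

Let $s'$ be the first sample of positive probability that measures $u(e)$; if there is none, the term for $e$ is zero. The term for $e$ equals

$$e(V)\sum_sp(s\mid H)\,g_{se}(H)\Big\{\frac{I(S=s)}{p(s\mid H)}-\frac{I(S=s')}{p(s'\mid H)}\Big\},$$

where the sum is over samples of positive probability. This lies in the closed span of (8), which proves the "only if" part.

Finally, the influence function of a regular, asymptotically linear estimator is a gradient of the parameter. It is therefore orthogonal to the nuisance scores. ∎

## APPENDIX C   PROOF OF THEOREM 3

The elementary statistics and their first two derivatives have a common bound near $\beta_0$. By the last sentence of A.5, summing the errors in (A2) and (A3) over $L$ statistics costs a factor $L$.

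Let $\gamma$ minimize $E(\Delta-\gamma'\varphi^\circ)^2+|\gamma|^2/L$. The matrices inverted to obtain $\gamma$ and $\hat\gamma$ have inverses of norm at most $L$. Hence $|\hat\gamma-\gamma|=O_p(L^CJ^{-1/2})$, and

$$\hat\theta^*-\theta=J^{-1}\sum_j(\Delta_j-\gamma'\varphi_j^\circ)+O_p(L^C/J).$$

Likewise, the residual mean square differs from $E(\Delta-\gamma'\varphi^\circ)^2$ by $O_p(L^CJ^{-1/2})$.

Let $\mathcal A$ be the closed span of all the $\varphi^\circ$. Let $\Delta^*$ be $\Delta$ minus its projection on $\mathcal A$. The criterion that defines $\gamma$ equals

$$\|\Delta^*\|^2+\|\Delta-\Delta^*-\gamma'\varphi^\circ\|^2+|\gamma|^2/L.$$

The projection can be approximated by a fixed finite combination, whose penalty tends to zero. Hence $\Delta-\gamma'\varphi^\circ\to\Delta^*$ in $L^2$. Thus $\hat\theta^*$ is asymptotically linear with influence $\Delta^*$, and $\|\Delta^*\|\le\|\Delta\|$. This proves the first part.

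Now assume (C1) and (C2). By (B1) and A.1, $\Delta$ is a gradient of $\theta$, and every $\varphi^\circ$ is orthogonal to $\mathcal T$. So $\Delta^*$ is also a gradient.

Let $\chi$ have mean zero and be orthogonal to $\mathcal T$. By Theorem 2, $\chi$ is the limit of finite combinations $\chi_k$ of elementary statistics. By (B1), their sensitivities satisfy

$$\Big|c_k'b+\int a_k\alpha\,d\Lambda_0\Big|=|E\{(\chi_k-\chi)\,\mathrm{Sc}(b,\alpha)\}|\le C\|\chi_k-\chi\|\,(|b|+\|\alpha\|_{L^2(\Lambda_0)}).$$

Thus $c_k\to0$ and $a_k\to0$ in $L^2(\Lambda_0)$. From (4), $\|\Delta[c,a]\|\le C(|c|+\|a\|_{L^2(\Lambda_0)})$. It follows that $\chi_k^\circ\to\chi$. Hence $\chi\in\mathcal A$, and $\chi$ is orthogonal to $\Delta^*$.

Therefore $\Delta^*\in\mathcal T$, so it is the efficient influence function. An estimator that is asymptotically linear with this influence is regular. By the convolution theorem, no regular estimator has smaller asymptotic variance[19, Theorem 25.20 and Lemma 25.23]. ∎

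## APPENDIX D   PROOF OF THEOREM 4

### D.1. The bound

First consider the design that measures everyone if $\delta=1$ and nobody otherwise. It satisfies (D1)–(D3) with $\mathcal M=\mathcal R(\sigma)$ and $\rho=1/R(\sigma)$. By (5) and A.6, $\mathcal I^*\ge\mathcal I_0$ is nonsingular.

With the working functions (10), put

$$\psi(b,\alpha)=b'\Big(X^*-\int S_1\,d\Lambda_0\Big)+\int\alpha\,d\nu.$$

This equals $\sum_i\int k_i\,dM_i$, where

$$k_i=\begin{cases}b'(X_i-\bar X)+\omega^*(b'x^*+\alpha)/R,& t\le\sigma,\\ b'X_i+\alpha,& t>\sigma.\end{cases}$$

Consequently,

$$\mathrm{Sc}(b,\alpha)-\psi(b,\alpha)=\sum_i\int I(t\le\sigma)\,h\,dM_i,\qquad h=b'\bar X+\alpha-\omega^*(b'x^*+\alpha)/R,$$

with $h=0$ if the risk set is empty. By (10), $E\{h(t)\mid H_t\}=0$.

Let $\chi$ be as in Lemma 2. For $t\le\sigma$, only the empty set belongs to $\mathcal C_t$. Hence $\sum_i\kappa_i$ is a function of $(t,H_t)$, and

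$$E[\chi\{\mathrm{Sc}(b,\alpha)-\psi(b,\alpha)\}]=E\int I(t\le\sigma)\,h\sum_i\kappa_i\,d\Lambda_0=0. \tag{D.1}$$

Taking $\chi$ orthogonal to $\mathcal T$ shows that $\psi(b,\alpha)\in\mathcal T$. Next take $\chi=\psi(b_1,\alpha_1)$, and use $E(\omega^{*2}/R\mid H_t)=\omega^*$. This gives

$$\begin{aligned}E\{\psi(b_1,\alpha_1)\,\mathrm{Sc}(b,\alpha)\}&=E\{\psi(b_1,\alpha_1)\,\psi(b,\alpha)\}\\&=b_1'E(\delta\Gamma_{\mathcal M})b+\int(b_1's_2b+\alpha\,b_1's_1+\alpha_1b's_1+\alpha\alpha_1s_0)\,d\Lambda_0.\end{aligned} \tag{D.2}$$

Comparing (D.2) with (B1) gives $A=\mathcal I^*$ and $\bar x^\dagger=\bar x$. The gradient (4) has the form $\psi(b,\alpha)$, so it is the efficient influence function. By (D.2), $\Psi$ has variance $\mathcal I^*$ and is uncorrelated with $\int(a/s_0)\,d\nu$, whose variance is $\int(a^2/s_0)\,d\Lambda_0$. This yields $\mathcal I^{*-1}$ and (11).

Data from any design in (a) can be generated from the data of this design by independent randomization, which cannot lower the bound. This proves (a).

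### D.2. Attainment

If $\mathcal M=\mathcal R(\sigma)$, the quantities (2) are the same as in D.1. Theorem 1 then gives the first claim in (b).

First cases occur with intensity $R\,d\Lambda_0$. Given $(\sigma,H_\sigma)=(t,H_t)$, the means of $\rho$, $\rho^2$ and $\rho\bar X_{\mathcal M}$ are therefore $1$, $1/\omega^*$ and $x^*$, each divided by $E(R\mid H_t)$.

Averages over cubes with $v_J\to0$ and $Jv_J\to\infty$ are mean-square consistent for the regression of any bounded response on any Euclidean predictor[20, Theorem 4.2]. Replacing $\beta_0$ by $\tilde\beta$ changes these averages by $O_p(J^{-1/2})$, uniformly. Since $R$ is bounded above and below on nonempty risk sets, the learned functions converge to (10) in $L^2(P\times\Lambda_0)$ on $\{t\le\sigma,\ \mathcal R(t)\neq\emptyset\}$, in probability. With probability tending to one, they also satisfy the bounds of Section 3.2 with fixed constants.

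Hence $A\to\mathcal I^*$, and the influence (4) converges in $L^2$ to the efficient one. Condition on the training half and apply the uniform bounds of Appendix A to the other half. Averaging the two expansions completes the proof of (b).

### D.3. The loss at $\beta_0=0$

Here $R=|\mathcal R(t)|$ is a function of $H_t$. Thus $\omega^*=R$, and $s_0$ and $s_1$ equal their full-cohort values. Subtracting (5) from the full-cohort information leaves

$$E\int I(t\le\sigma)\,R\,(\bar X^{\otimes2}-x^{*\otimes2})\,d\Lambda_0=E[\delta\{\bar X(\sigma)-x^*(\sigma)\}^{\otimes2}].$$

This proves (c). ∎
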